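# On the Strength of the Binary-Encoded ILP Coloring Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the linear relaxation loses when the colors of an edge coloring are written with $n$ bits. The *gap* of a relaxation is the least factor by which the $n$-bit edge coloring polytope must be dilated about its center to contain it. For graphs of maximum degree at most $\alpha 2^n$, with $0<\alpha<1$ fixed and $n\to\infty$, we show that (i) the general block inequalities lower the worst-case gap from $\Theta(n^{1/2})$ to $\Theta(n^{1/4})$, (ii) the worst-case gap is still $\Theta(n^{1/4})$, even for bipartite graphs, when the exact all-different polytope is imposed at every vertex, (iii) this order survives the addition of all matching inequalities, all switched walk inequalities, and all valid inequalities whose support can be oriented with out-degrees at most $2^{(1-\eta)n}$, for fixed $0<\eta\le1$, and (iv) the assignment relaxation has bounded gap. We also determine the order of these gaps for smaller degrees.

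*Key words:* integer programming; binary encoding; all different; edge coloring; integrality gap

## 1. Introduction

Let $G$ be a finite simple graph with at least one edge, and write $\delta(v)$ for the set of edges at a vertex $v$. Lee (2002) modeled edge coloring by giving each edge $e$ a string $x_e$ of $n$ bits. We use the centered variables $y_e:=2x_e-\mathbf 1$, so the set of *colors* is $\mathscr C:=\{-1,1\}^n$. The *$n$-bit edge coloring polytope* is

$$Q_n(G):=\operatorname{conv}\{Y\in\mathscr C^{E(G)}\colon y_e\ne y_f\text{ whenever }e\text{ and }f\text{ are adjacent}\}.$$

It is symmetric about the origin. For a star, it is called the *all-different polytope*.

Lee (2002) also introduced the *general block inequalities*. Let $a_1\ge\dots\ge a_{2^n}$ list the numbers $\langle\mathbf 1,k\rangle$, $k\in\mathscr C$. In our variables these inequalities read

$$\text{(GBI)}\qquad\sum_{e\in L}\langle k,y_e\rangle\le a_1+\dots+a_{|L|}\qquad(v\in V(G),\ L\subseteq\delta(v),\ k\in\mathscr C).$$

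Lee and Margot (2007) showed how to separate the GBIs and how to separate exactly over the all-different polytope. They added *matching inequalities* (MIs), which extend the odd-cycle inequalities studied by Lee et al. (2005), and *switched walk inequalities* (SWIs), which complete the description for paths. In their experiments the exact cuts shrank most enumeration trees, but the assignment formulation, with one variable for each edge and color, was usually faster. Later, Angulo et al. (2015) optimized over the all-different polytope in time polynomial in $n$ and the number of edges. Kaibel and Weltge (2015) showed that an integer program for it without extra variables needs at least $2^n$ inequalities.

This work leaves a basic question untouched: *how close to $Q_n(G)$ do the cuts come, and do they recover the strength of the assignment formulation?* Worst-case comparisons of this kind go back at least to Goemans (1995), and Dey et al. (2015) made one for sparse cuts. We know of none for the binary encoding.

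We compare four relaxations. The first, $U_n(G)$, consists of the bounds $-\mathbf 1\le Y\le\mathbf 1$. The second, $B_n(G)$, adds all GBIs. The third, $S_n(G)$, requires the rows indexed by each $\delta(v)$ to lie in the all-different polytope. The fourth, $A_n(G)$, is the projection of the assignment relaxation. It consists of the $Y$ for which there are probability distributions $z_e$ on $\mathscr C$ with

$$y_e=\sum_k z_e(k)\,k\quad(e\in E(G)),\qquad\sum_{e\in\delta(v)}z_e(k)\le1\quad(v\in V(G),\ k\in\mathscr C).\tag{1}$$

We call the last sum the *load* of $k$ at $v$. For a star, (1) describes $Q_n(G)$ exactly, by the integrality of the bipartite matching polytope. Thus $Y\in S_n(G)$ if and only if each vertex $v$ has its own distributions $z^v_e$, $e\in\delta(v)$, with means $y_e$ and loads at most 1. In $A_n(G)$ the two ends of an edge must agree on a distribution, whereas in $S_n(G)$ they need only agree on its mean. We have

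$$Q_n(G)\subseteq A_n(G)\subseteq S_n(G)\subseteq B_n(G)\subseteq U_n(G).$$

For a relaxation $R$, define

$$\operatorname{gap}R:=\inf\{\lambda\ge1\colon R\subseteq\lambda Q_n(G)\}.$$

For symmetric $R$, this is the worst ratio between the range of a linear objective over $R$ and its range over the proper colorings.

Throughout, $\Delta$ is an integer with $3\le\Delta\le2^n-3$, and $G$ has maximum degree at most $\Delta$. We put

$$s:=1+\ln(2^n/\Delta),\qquad\rho:=1-(\Delta+2)/2^n.$$

Then $1\le s\le n$ and $\rho>0$. Roughly, $s$ counts the spare bits and $\rho$ is the fraction of spare colors. Some restriction on $\Delta$ is needed: a graph of maximum degree $2^n$ may have no proper coloring, although the origin lies in all four relaxations. Table 1 gives our answer.

**Table 1. Worst-case gaps over graphs of maximum degree at most $\Delta$, for $\rho$ bounded away from zero**

| Relaxation | Gap | Lower bound attained on |
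|---|---|---|
| Bounds, $U_n$ | $\Theta((n/s)^{1/2})$ | stars |
| General block inequalities, $B_n$ | $\Theta((n/s)^{1/4})$ | stars |
| Exact all-different cuts, $S_n$ | $\Theta((n/s)^{1/4})$ | bipartite graphs |
| Assignment, $A_n$ | $\Theta(1)$ | |

So the GBIs take the square root of the gap, and in the worst case exact separation at every vertex improves on them by only a constant factor.

In Section 2, we give a rounding procedure and treat $A_n(G)$. In Section 3, we analyze the GBIs. In Section 4, we construct the lower bound for $S_n(G)$. In Section 5, we extend it to MIs, SWIs, and all cuts with sparse support.

We close this section with two pieces of notation. A *packing* is a family of functions $z_e\colon\mathscr C\to\mathbb R_{\ge0}$, $e\in E(G)$, each of total mass at most 1, with all loads at most 1. Its *mean* is the matrix with rows $\sum_kz_e(k)k$.

For a distribution $\mu$ on $\mathscr C$ and $0\le\theta\le1$, the distribution $T_\theta\mu$ is obtained by drawing from $\mu$ and then replacing each coordinate independently, with probability $1-\theta$, by a fair sign. This multiplies the mean by $\theta$ and leaves no color with probability above $((1+\theta)/2)^n$. Since $T_\theta$ is doubly stochastic, it fixes the uniform distribution and does not increase the maximum load at a vertex.

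## 2. Rounding Fractional Assignments

The following procedure turns a packing $z$ into a random proper coloring. Step (1) is a standard contention resolution scheme, of the kind used for matchings by Ezra et al. (2020). Step (3) uses the theorem of Vizing (1964) that $\Delta+1$ colors suffice to edge color a simple graph of maximum degree at most $\Delta$.

**Rounding Procedure**

(0) Start with all edges uncolored, and fix an order of the pairs $(e,k)$ with $z_e(k)>0$.

(1) For each pair $(e,k)$ in turn:

(1.a) Call the pair *free* if $e$ is uncolored and no edge adjacent to $e$ has color $k$. Let $q$ be the unconditional probability of this event.

(1.b) If the pair is free, give $e$ the color $k$ with probability $z_e(k)/(3q)$.

(2) Choose $h:=\lfloor(2^n-\Delta-1)/2\rfloor$ of the pairs $\{k,-k\}$ uniformly at random, and let $K$ be their union. Uncolor each edge whose color is not in $K$.

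(3) Properly color the uncolored edges with the at least $\Delta+1$ colors of $\mathscr C\setminus K$. With probability $1/2$, negate all colors assigned in this step.

**Lemma 1.** *If $Y$ is the mean of a packing, then $(\rho/3)Y\in Q_n(G)$.*

**Proof.** We show by induction that Step (1) is well defined and gives $e=uv$ the color $k$ with probability exactly $z_e(k)/3$. A pair that can block $(e,k)$ uses the edge $e$, or the color $k$ at $u$, or the color $k$ at $v$. Each of these three groups has $z$-mass at most $1-z_e(k)$. By the induction hypothesis and the union bound, $q\ge1-3\cdot\frac13(1-z_e(k))=z_e(k)$, as required.

Each color survives Step (2) with probability $2h/2^n\ge\rho$. Since $\mathscr C\setminus K$ is closed under negation, the final coloring is proper, and Step (3) contributes zero to its expectation. That expectation is therefore $(2h/2^n)Y/3$. It lies in $Q_n(G)$, which is convex and contains the origin. □

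Applying Lemma 1 to (1) gives the last row of Table 1.

**Theorem 1.** $\operatorname{gap}A_n(G)\le3/\rho$.

## 3. General Block Inequalities

**Theorem 2.** *For every graph $G$ of maximum degree at most $\Delta$,*

$$\operatorname{gap}U_n(G)\le\frac{10^4}{\rho}\Big(\frac ns\Big)^{1/2}\qquad\text{and}\qquad\operatorname{gap}B_n(G)\le\frac{10^4}{\rho}\Big(\frac ns\Big)^{1/4}.$$

We give each edge a product distribution with mean $\theta y_e$. These distributions overload some colors, but the GBIs ensure that every edge rarely draws such a color. We then remove the overloaded colors without moving any mean.

The proof takes three lemmas. The first rests on the fourth moment method (see Berger 1997). The second uses the familiar second-moment computation for mixtures of product measures (see Ingster and Suslina 2003).

**Lemma 2.** *Let $\mu$ be a product distribution on $\mathscr C$ with mean $w\in[-\frac12,\frac12]^n$, and let $W\subseteq\mathscr C$ satisfy $\mu(W)\ge23/24$. Then some distribution $\nu\le24\mu$ supported on $W$ has mean $w$.*

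**Proof.** Let $t\in\mathbb R^n\setminus\{0\}$, and put $\xi:=\langle t,k-w\rangle$ with $k$ drawn from $\mu$. The variable $k^j-w^j$ has variance $1-(w^j)^2$ and fourth moment $(1-(w^j)^2)(1+3(w^j)^2)\le3(1-(w^j)^2)^2$. By independence, $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality gives

$$(\mathbb E|\xi|)^2\ge\frac{(\mathbb E\xi^2)^3}{\mathbb E\xi^4}\ge\frac{\mathbb E\xi^2}{3}.\tag{2}$$

As $\xi$ is centered, $\mathbb E|\xi|=2\,\mathbb E\max\{\xi,0\}\le2(\mathbb E\xi^2\cdot\Pr[\xi>0])^{1/2}$. Hence $\Pr[\xi>0]\ge1/12$.

The means of the distributions $\nu\le24\mu$ supported on $W$ form a compact convex set. The event $W\cap\{\xi>0\}$ has probability at least $1/24$, so conditioning $\mu$ on it gives a point $w'$ of this set with $\langle t,w'\rangle>\langle t,w\rangle$. As $t$ was arbitrary, no hyperplane separates $w$ from the set. □

**Lemma 3.** *Let $Y\in U_n(G)$ and $0<\theta\le1/2$. Suppose that*

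$$2^{-n}\sum_{f\in\delta(v)}\exp\big(\theta^2\langle y_e,y_f\rangle\big)\le\frac43\qquad\text{for all }v\in V(G),\ e\in\delta(v).\tag{3}$$

*Then $(\rho\theta/4608)Y\in Q_n(G)$.*

**Proof.** Let $\mu_e(k):=2^{-n}\prod_j(1+\theta y_e^jk^j)$ be the product distribution with mean $\theta y_e$, and let $\ell_v:=\sum_{f\in\delta(v)}\mu_f$. We have

$$\sum_k\mu_e(k)\mu_f(k)=2^{-n}\prod_j(1+\theta^2y_e^jy_f^j)\le2^{-n}\exp\big(\theta^2\langle y_e,y_f\rangle\big).$$

By (3), for $e=uv$, both $\ell_u$ and $\ell_v$ have expectation at most $4/3$ under $\mu_e$. Markov's inequality shows that

$$W_e:=\{k\colon\ell_u(k)\le64,\ \ell_v(k)\le64\}$$

has $\mu_e(W_e)\ge23/24$. Lemma 2 gives a distribution $\nu_e\le24\mu_e$ on $W_e$ with mean $\theta y_e$.

Under the $\nu_e$, the load of $k$ at $v$ is zero if $\ell_v(k)>64$, and is at most $24\cdot64=1536$ otherwise. So the functions $\nu_e/1536$ form a packing, and Lemma 1 applies. □

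**Lemma 4.** *If $Y\in B_n(G)$, $v\in V(G)$, $w\in[-1,1]^n$, and $\tau\ge0$, then*

$$2^{-n}\sum_{f\in\delta(v)}\exp\big(\tau\langle w,y_f\rangle\big)\le(\Delta/2^n)^{1/2}\exp(\tau^2n).$$

**Proof.** The left side is convex in $w$, so we may assume that $w\in\mathscr C$. Let $p:=|\delta(v)|$. The GBIs say that the numbers $\langle w,y_f\rangle$ are weakly majorized by $a_1,\dots,a_p$. Weak majorization implies the corresponding inequality for sums of any increasing convex function (see Marshall et al. 2011). With the Cauchy–Schwarz inequality, this bounds the sum over $f$ by

$$\sum_{i\le p}\exp(\tau a_i)\le\Big(\Delta\sum_{i\le2^n}\exp(2\tau a_i)\Big)^{1/2}=\big(\Delta2^n\cosh^n(2\tau)\big)^{1/2}.$$

Finally, $\cosh(2\tau)\le\exp(2\tau^2)$. □

**Proof (Theorem 2).** Recall that $\Delta/2^n=\exp(1-s)$ and $1\le s\le n$.

For $Y\in U_n(G)$, take $\theta:=\frac12(s/n)^{1/2}$. Since $\langle y_e,y_f\rangle\le n$, the left side of (3) is at most $\exp(1-s+s/4)\le\exp(1/4)<4/3$.

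For $Y\in B_n(G)$, take $\theta:=\frac12(s/n)^{1/4}$. By Lemma 4 with $w=y_e$ and $\tau=\theta^2$, the left side of (3) is at most $\exp((1-s)/2+s/16)\le\exp(1/16)<4/3$.

In both cases, Lemma 3 gives the result. □

Both exponents are attained on a single star.

**Proposition 1.** *For $n\ge6$, some star $G$ with at most $\Delta$ edges has $\operatorname{gap}U_n(G)\ge\frac12(n/s)^{1/2}$ and $\operatorname{gap}B_n(G)\ge\frac14(n/s)^{1/4}$.*

**Proof.** Let $r:=\lceil\log_2(2^n/\Delta)\rceil$, so that $1\le r\le\min\{n,2s\}$. Let $G$ have $m:=2^{n-r}$ edges. For $1\le t\le n$, let $w$ have $t$ entries equal to 1 and the rest 0, and let $Y_t$ have every row equal to $w$. For distinct colors $k_1,\dots,k_m$ and $\tau>0$, Jensen's inequality gives

$$\frac1m\sum_i\langle w,k_i\rangle\le\frac1\tau\ln\big(2^r\cosh^t\tau\big)\le\frac r\tau+\frac{t\tau}2.$$

The best $\tau$ yields $\sqrt{2rt}$. As $\langle w,w\rangle=t$, a relaxation containing $Y_t$ has gap at least $\sqrt{t/(2r)}$. Taking $t=n$ proves the first claim.

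Next, split the coordinates into $r$ blocks of size at least $n/(2r)$. On each block, keep one sign vector with nonnegative sum from every antipodal pair. By (2), the average sum of the kept vectors is at least $\sqrt{n/(6r)}$. Combining the blocks gives $m$ colors whose average sum is at least $\sqrt{nr/6}$. Hence $a_1+\dots+a_p\ge p\sqrt{nr/6}$ for all $p\le m$.

It follows that $Y_t\in B_n(G)$ for $t:=\lfloor\sqrt{nr/6}\rfloor\ge\frac12\sqrt{nr/6}$. The gap is then at least $\frac12(n/(6r))^{1/4}\ge\frac14(n/s)^{1/4}$. □

## 4. Exact All-Different Cuts

Exact separation at the vertices removes the example of Proposition 1. Our main lower bound shows that it does not improve the order of the gap.

**Theorem 3.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $3\le\Delta\le2^n-3$, some simple bipartite graph $G$ of maximum degree at most $\Delta$ satisfies*

$$\operatorname{gap}S_n(G)\ge\frac1{34}\Big(\frac ns\Big)^{1/4}.$$

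The construction attaches a subspace to each vertex, so that the subspaces at the ends of an edge are almost orthogonal complements but share a line. Let $d:=\lceil n/2\rceil$. Choose a uniformly random orthonormal basis $b,b_1,\dots,b_{2d-2}$ of the span of the first $2d-1$ coordinate vectors of $\mathbb R^n$. Let $P$ and $P'$ be the orthogonal projections onto

$$\operatorname{span}(b,b_1,\dots,b_{d-1})\qquad\text{and}\qquad\operatorname{span}(b,b_d,\dots,b_{2d-2}).$$

The vector $b$ is counted twice and every other basis vector once, so

$$k^\top Pk+k^\top P'k=2d-1+\langle b,k\rangle^2\qquad(k\in\mathscr C).\tag{4}$$

Let $g$ be $b$ multiplied by the length of an independent standard Gaussian vector in $\mathbb R^d$. Given $P$, the vector $b$ is uniform on the unit sphere of the range of $P$, so $g$ has the Gaussian law $\mathcal N(0,P)$. In the same way, given $P'$, it has law $\mathcal N(0,P')$.

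The idea is that a vertex knowing only $P$ can correlate its colors strongly with $g$. However, its colors are distinct, so the average of $k^\top Pk$ over them cannot be much above $d$. If the same colors must also serve the other ends, then (4) forces $\langle b,k\rangle$ to be small on average.

Two lemmas make this precise. The first uses Gaussian sign rounding, as in Alon and Naor (2006). Let $\phi(t):=\mathbb E\operatorname{sign}(t+\zeta)$, where $\zeta$ is a standard normal variable, and apply $\phi$ to vectors coordinatewise.

**Lemma 5.** *For each orthogonal projection $P$ of rank $d$ and each $g\in\mathbb R^n$, there is a distribution $\mu_{P,g}$ on $\mathscr C$ with mean $\phi(g)/2$ and with all probabilities at most $(3/4)^n$. If $g$ has law $\mathcal N(0,P)$, then*

$$\mathbb E\,\mu_{P,g}(k)=2^{-n}\quad(k\in\mathscr C)\qquad\text{and}\qquad\mathbb E\langle g,\phi(g)\rangle\ge d/\sqrt\pi.$$

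**Proof.** Let $\Lambda$ be the diagonal part of $P$. The matrix $I-P+\Lambda$ is positive semidefinite and has unit diagonal. Draw $g'$ from $\mathcal N(0,I-P+\Lambda)$, and let $\mu_{P,g}$ be the image under $T_{1/2}$ of the law of $\operatorname{sign}(g+g')$. Each coordinate of $g'$ is standard normal, so the mean is $\phi(g)/2$. The bound on the probabilities comes from $T_{1/2}$.

If $g$ has law $\mathcal N(0,P)$ and is independent of $g'$, then $g+g'$ has the diagonal covariance matrix $I+\Lambda$. Its signs are therefore independent and fair, which proves the first identity.

Finally, $g^j$ has variance $p:=P_{jj}\le1$. Gaussian integration by parts gives

$$\mathbb E\,g^j\phi(g^j)=p\,\mathbb E\phi'(g^j)=p\sqrt{\frac2{\pi(1+p)}}\ge\frac p{\sqrt\pi}.$$

The $P_{jj}$ sum to $d$. □

It is essential that the mean of $\mu_{P,g}$ does not depend on $P$. This is what lets the two ends of an edge agree on $y_e$.

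From now on, let $n\ge4$, $D:=\min\{\Delta,2^{n-2}\}$, and $\sigma:=1+\ln(2^n/D)$. Then $1\le\sigma\le\min\{n,3s\}$.

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $d$, let $L\subseteq\mathscr C$, and let $0<\tau\le1/4$. Then*

$$\sum_{k\in L}(k^\top Pk-d)\le|L|\Big(2d\tau+\frac{\sigma-1}\tau\Big)+\frac D\tau.$$

**Proof.** For $g$ with law $\mathcal N(0,P)$, we have $\exp(\tau k^\top Pk)=\mathbb E\exp(\sqrt{2\tau}\langle g,k\rangle)$. Averaging over $k$ and using $\cosh t\le\exp(t^2/2)$, we get

$$2^{-n}\sum_{k\in\mathscr C}\exp(\tau k^\top Pk)\le\mathbb E\exp(\tau\|g\|^2)=(1-2\tau)^{-d/2}\le\exp(d\tau+2d\tau^2).$$

Put $\gamma:=2d\tau^2+\sigma-1$. Since $t\le\exp t$,

$$\sum_{k\in L}\big(\tau(k^\top Pk-d)-\gamma\big)\le\sum_{k\in\mathscr C}\exp\big(\tau(k^\top Pk-d)-\gamma\big)\le2^n\exp(1-\sigma)=D.\qquad\square$$

**Proof (Theorem 3).** *The multigraph.* The orthogonal projections of rank $d$ form a compact set. Partition it into finitely many Borel *cells*, say $q$ of them, each of diameter at most $1/n$ in operator norm. Let $M:=qD$, and draw independent copies $(P_e,P'_e,b_e,g_e)$, $e=1,\dots,M$, of $(P,P',b,g)$.

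For each cell, list in increasing order the indices $e$ with $P_e$ in that cell. Cut the list into consecutive groups of size $D$, the last one possibly smaller. These groups are the *left* vertices. Form the *right* vertices from the $P'_e$ in the same way. Each index $e$ is an edge joining its two groups. The resulting bipartite multigraph $H$ has maximum degree at most $D$, and at most $2(M/D+q)=4M/D$ vertices.

*The fractional point.* For $e\in\delta(v)$, put $z_e^v:=\mu_{P_e,g_e}$ if $v$ is a left vertex, and $z^v_e:=\mu_{P'_e,g_e}$ if $v$ is a right vertex. Call $v$ *overloaded* if $\sum_{e\in\delta(v)}z^v_e(k)>1/2$ for some $k$. Call an edge *spoiled* if it has an overloaded end. Define

$$y_e:=\begin{cases}0,&\text{if }e\text{ is spoiled};\\ \phi(g_e)/2,&\text{otherwise.}\end{cases}$$

At a vertex $v$, use $z^v_e$ for the unspoiled edges and the uniform distribution for the spoiled ones. The means are the $y_e$, and each load is at most $1/2+D/2^n<1$. So the rows at every vertex lie in the all-different polytope.

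*Its value.* Condition on $P_1,\dots,P_M$. This determines the left vertices, and the $g_e$ remain independent, with laws $\mathcal N(0,P_e)$. By Lemma 5, the load $\sum_{e\in\delta(v)}z_e^v(k)$ at a left vertex is a sum of independent variables in $[0,\beta]$, where $\beta:=(3/4)^n$, and its expectation is at most $1/4$. Each such variable $\xi$ satisfies $\mathbb E\exp(\xi/\beta)\le\exp(1.72\,\mathbb E\xi/\beta)$. So the load exceeds $1/2$ with probability at most

$$\exp\big((0.43-0.5)/\beta\big)\le\exp\big(-1/(15\beta)\big).$$

Conditioning instead on the $P'_e$ gives the same bound on the right. Hence a given edge is spoiled with probability at most $p_n:=2^{n+1}\exp(-(4/3)^n/15)$, which tends to zero.

We have $\|\phi(g_e)\|\le\sqrt n$ and $\mathbb E\|g_e\|^2=d$. By Lemma 5 and the Cauchy–Schwarz inequality, for $n\ge n_0$,

$$\mathbb E\langle g_e,y_e\rangle\ge\frac d{2\sqrt\pi}-\frac12\sqrt{ndp_n}\ge\frac d4.$$

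Also, $\Gamma_H:=(\sum_e\|g_e\|^2)^{1/2}$ is almost surely positive, and $\mathbb E\Gamma_H\le\sqrt{Md}$. We may therefore fix an outcome with $\Gamma_H>0$ and $\sum_e\langle g_e,y_e\rangle\ge\frac14\sqrt{Md}\,\Gamma_H$.

*The simple graph.* Let $V(G):=V(H)\times\mathbb Z_M$. For each edge $e$ of $H$, with left end $u$ and right end $v$, and each $i\in\mathbb Z_M$, join $(u,i)$ to $(v,i+e)$. This edge inherits $P_e,P'_e,b_e,g_e$, and $y_e$, and each vertex inherits its cell. The indices $e$ are distinct modulo $M$, so $G$ is simple. It is bipartite, with $m:=M^2$ edges and at most $4m/D$ vertices.

Each star of $G$ is a copy of a star of $H$, so $Y\in S_n(G)$. With $\Gamma:=(\sum_{e\in E(G)}\|g_e\|^2)^{1/2}=\sqrt M\,\Gamma_H$, we have

$$\sum_{e\in E(G)}\langle g_e,y_e\rangle\ge\tfrac14\sqrt{md}\;\Gamma.\tag{5}$$

*The value of a coloring.* Let $(k_e)$ be any proper coloring of $G$. For each vertex $v$, fix a projection $P_v$ in its cell. Since $\|k_e\|^2=n$, replacing a projection by another in the same cell changes its quadratic form at $k_e$ by at most 1. So for $e=uv$, identity (4) gives

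$$\langle b_e,k_e\rangle^2\le(k_e^\top P_uk_e-d)+(k_e^\top P_vk_e-d)+3.$$

Sum over the edges, and apply Lemma 6 to the distinct colors at each vertex, with $\tau:=\frac14\sqrt{\sigma/n}$. This yields

$$\sum_e\langle b_e,k_e\rangle^2\le m\Big(3+4d\tau+\frac{2\sigma+2}\tau\Big)\le20\,m\sqrt{n\sigma}.$$

As $g_e=\|g_e\|b_e$, the Cauchy–Schwarz inequality gives

$$\sum_{e\in E(G)}\langle g_e,k_e\rangle\le\sqrt{20m}\,(n\sigma)^{1/4}\,\Gamma.\tag{6}$$

Dividing (5) by (6), and using $d\ge n/2$ and $\sigma\le3s$, we obtain

$$\operatorname{gap}S_n(G)\ge\frac1{4\sqrt{40}}\Big(\frac n\sigma\Big)^{1/4}\ge\frac1{34}\Big(\frac ns\Big)^{1/4}.\qquad\square$$

## 5. Sparse, Matching, and Switched Walk Inequalities

The cut (6) involves the whole graph. We now show that cuts on sparse subgraphs cannot replace it.

For $0<\eta\le1$, call $F\subseteq E(G)$ *$\eta$-sparse* if it has an orientation with all out-degrees at most $2^{(1-\eta)n}$. Stars, forests, and cycles are $\eta$-sparse for every $\eta$. The *support* of an inequality is the set of edges on which it has a nonzero coefficient. Let $R^\eta_n(G)$ consist of the points of $S_n(G)$ that satisfy all MIs, all SWIs, and all inequalities valid for $Q_n(G)$ whose support is $\eta$-sparse.

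**Theorem 4.** *For every graph $G$ of maximum degree at most $\Delta$ and every $0<\eta\le1$:*

(i) *if $E(G)$ is $\eta$-sparse, then $\operatorname{gap}S_n(G)\le9/(\eta\rho)$;*

(ii) *$(\eta\rho/9)\,S_n(G)\subseteq R_n^\eta(G)$.*

*In particular, the graph of Theorem 3 has $\operatorname{gap}R^\eta_n(G)\ge(\eta\rho/306)(n/s)^{1/4}$.*

**Proof.** Let $Y\in S_n(G)$, with distributions $z^v_e$ as in Section 1. Let $F$ be $\eta$-sparse, oriented accordingly, and put $\theta:=\eta\ln2$. Set $z_e:=\frac12T_\theta z^v_e$ if $e\in F$ has head $v$, and $z_e:=0$ if $e\notin F$.

The edges entering a vertex contribute at most $1/2$ to each load there. The edges leaving it contribute at most

$$\tfrac12\,2^{(1-\eta)n}\Big(\frac{1+\theta}2\Big)^n\le\tfrac12\,2^{-\eta n}\exp(\theta n)=\tfrac12.$$

So $z$ is a packing. Its mean is $(\theta/2)Y_F$, where $Y_F$ is $Y$ with the rows outside $F$ set to zero. Since $(\ln2)/6>1/9$, Lemma 1 shows that $(\eta\rho/9)Y_F\in Q_n(G)$. Taking $F=E(G)$ proves (i).

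For (ii), let $Y':=(\eta\rho/9)Y$, which lies in $S_n(G)$. We have just seen that $Y'$ agrees on each $\eta$-sparse set with a point of $Q_n(G)$. So it satisfies every valid inequality with $\eta$-sparse support.

It remains to check the MIs and SWIs of Lee and Margot (2007). These are built from terms $(n-\langle k,y_e\rangle)/2$ with $k\in\mathscr C$. At $Y'$, each such term is at least $4n/9>1$, because $n\ge3$. An MI requires a sum of such terms over an edge set $E'$ to be at least a number not exceeding $|E'|$. An SWI requires a sum of nonnegative terms, including two of this form, to be at least 1. Both hold at $Y'$. □

For fixed $\eta$, with $\rho$ bounded away from zero, Theorems 2 and 4 show that the worst-case gap of $R^\eta_n$ is again $\Theta((n/s)^{1/4})$. Part (i) and Proposition 1 also show where exact separation pays: on forests its gap is bounded, while that of the GBIs is not.

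## 6. Concluding Remarks

When few bits are spare and a fixed fraction of the colors is spare, the binary encoding loses a factor of order $n^{1/4}$ against the assignment relaxation in the worst case. None of the cuts of Lee and Margot (2007) changes this order. To make the worst-case gap bounded by adding bits, one needs $s=\Omega(n)$, that is, a number of colors at least $\Delta^{1+\Omega(1)}$.

These results are asymptotic. We have not optimized the constants, and the bounds say nothing about the instances with $n\le3$ in the published experiments. We have also not determined the behavior of the gaps as $\rho\to0$.

Finally, the obstruction (4) is quadratic in the bits. This suggests giving each edge variables for the products of at most $r$ of its bits, and imposing the exact star constraints in that larger space. The case $r=1$ is $S_n(G)$, and the case $r=n$ is $A_n(G)$. We do not know how quickly the gap falls in between.
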